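# Arithmetic in Warded Datalog± Cannot Be Eliminated on Unordered Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

Warded Bound Datalog$_\mathbb{Z}$ adds tractable min/max arithmetic to Warded Datalog±. We ask whether this arithmetic defines any new query on unordered databases that contain no numbers. The usual arguments do not decide the question: both languages are designed for polynomial time, and plain Datalog can imitate even some exponential computations. We show that the answer is yes. Five type-consistent rules without existential quantifiers compare the sizes of two trees, and no Datalog or Warded Datalog± program is equivalent to them. In fact, every such program that has no false positives on any finite database misses pairs of trees whose sizes $n$ and $m$ satisfy $m\ge n^{1+1/(\ln\ln n)^c}$, where $c$ depends on the program. On the other hand, for every fixed $\varepsilon>0$, some Datalog program without false positives detects all pairs with $m\ge n^{1+\varepsilon}$.

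## 1 Introduction

Rule languages for Knowledge Graphs extend Datalog in two directions. Existential quantifiers in rule heads support ontological reasoning, and arithmetic supports data analysis. Berent, Nissl and Sallinger [2022] combine the two in Warded Bound Datalog$_\mathbb{Z}$. Its existential rules are warded, and its arithmetic is the tractable, type-consistent part of limit Datalog$_\mathbb{Z}$ [Kaminski et al., 2017].

The effect of the first extension on definable queries is known: every Warded Datalog± query can be rewritten into plain Datalog [Berger et al., 2019]. It is natural to ask the same of the second extension.

> *Can type-consistent arithmetic be rewritten into plain Datalog when numbers occur only in intermediate results?*

The restriction to number-free inputs makes the comparison fair, since Datalog cannot read a number. Berent et al. study the power of arithmetic through descriptive complexity, using a successor relation and negated input atoms. In that setting Datalog already captures P, so tractable arithmetic adds nothing. Their own language, however, assumes no order and has no negation. To the best of our knowledge, the question has not been studied for the language as it is defined.

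**Main Contributions.** All results concern unordered, number-free databases and need no complexity-theoretic assumption.

- We prove that *type-consistent arithmetic cannot be eliminated*. A query comparing the sizes of two trees is definable in Warded Bound Datalog$_\mathbb{Z}$. It is not definable in Warded Datalog±, nor in Datalog with inequalities and negated input atoms.
- We prove that Datalog *cannot approximate* this query. A program without false positives misses size gaps of $n^{1/(\ln\ln n)^c}$, and hence gaps of any constant factor, or of $2^{(\log n)^{0.99}}$.
- We show that this bound is *nearly optimal*. For every fixed $\varepsilon>0$, some program without false positives detects all gaps of $n^\varepsilon$.

**Organization.** Section 2 fixes notation and Section 3 discusses earlier work. Section 4 states the results, Section 5 presents the lower bound technique, and Section 6 concludes. Complete proofs are in the appendix.

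## 2 Preliminaries

**Datalog.** A *database* is a finite relational structure, with no numbers and no built-in order. A *Datalog program* $\Pi$ is a finite set of safe, constant-free rules without negation. Input predicates do not occur in rule heads. The program *accepts* a database if it derives the nullary fact $\mathit{Goal}$, and this defines a Boolean query. A *derivation* is a finite tree of derived facts. Each node comes with a rule application, and its children are the derived facts in the body of that application.

**Warded Bound Datalog$_\mathbb{Z}$.** We need only the existential-free part of this language, in which wardedness holds trivially. A derived predicate may have a last argument $\max(m)$ or $\min(m)$ ranging over the integers. A fact $A(\mathbf t,\max(m))$ implies the same fact for every smaller integer, and dually for $\min$.

*Type-consistency* requires numeric terms to be linear and to use bounds in their natural direction. In particular, it permits adding max values in a max head, adding min values in a min head, and testing whether a min value is at most a max value. Entailment for such programs is in P in data complexity [Kaminski et al., 2017].

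## 3 Related Work

The closest results are the capture theorems for limit Datalog$_\mathbb{Z}$ [Kaminski et al., 2022; Berent et al., 2022]. They use an order on the input, and they separate the larger fragments from Datalog under complexity assumptions. They give no separation for the tractable fragment. Cathcart Burn et al. [2021] extend limit arithmetic to further domains and study decidability.

There are several established ways to show that a query is not in Datalog. Existential pebble games [Kolaitis and Vardi, 1995] do not apply here, because our query is an infinite union of tree-shaped conjunctive queries. Afrati et al. [1995] use monotone circuit lower bounds and a pumping lemma. Dawar and Kreutzer [2008] use pumping for a homomorphism-closed query whose witnesses are paths with very sparse lengths. Our query has witnesses of all sizes, and our lower bound allows a wide gap between the instances that must be accepted and those that must be rejected.

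We use two published theorems, both only for Corollary 1:

- Every conjunctive query under a set of warded rules is equivalent to a Datalog query [Berger et al., 2019].
- Every homomorphism-closed query definable in Datalog with inequalities and negated input atoms is definable in Datalog [Feder and Vardi, 2003].

We also borrow three ideas. Evaluating a program on a template structure comes from constraint satisfaction [Feder and Vardi, 1998; Bodirsky and Dalmau, 2013]. Balanced decomposition of trees into subtrees and contexts is classical [Brent, 1974]. The rule of always serving the largest backlog, used in Lemma 3, is familiar from Dietz and Sleator [1987].

## 4 Expressive Power of Bound Arithmetic

We first illustrate that arithmetic in a program does not imply that arithmetic is needed.

**Example 1.** Consider the query asking for an $E$-walk with $j$ edges from $\mathit{Start}$ to $\mathit{End}$ and an $F$-walk with at least $2^j$ edges, for some $j$. A bound program doubles a min value along $E$, increments a max value along $F$, and compares them. The following plain rules define the same query:

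$$
\begin{aligned}
\mathit{Start}(e),F(x,y)&\to R(e,x,y).\\
R(e,x,y),R(e,y,z),E(e,e')&\to R(e',x,z).\\
\mathit{End}(e),R(e,x,y)&\to \mathit{Goal}.
\end{aligned}
$$

The two $R$-atoms in the second rule may rely on $E$-walks of different lengths. This is harmless, because the shorter walk serves for both.

Our separating query has the input predicates $\mathit{Split}$, $\mathit{Leaf}$ and $\mathit{Cmp}$. One may read $\mathit{Split}(x,y,z)$ as "$x$ can be assembled from $y$ and $z$" and $\mathit{Leaf}(x)$ as "$x$ is a basic part".

**Definition 1.** A *tree for $x$* is a finite, ordered, full binary tree labelled by database elements. Its root is labelled $x$, every inner node satisfies $\mathit{Split}$ with its children, and every leaf satisfies $\mathit{Leaf}$. Its *size* is its number of leaves. The query $Q$ holds if, for some fact $\mathit{Cmp}(x,y)$, there are trees for $x$ and $y$ of sizes $m$ and $n$ with $m\ge n$.

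The query is defined by a type-consistent program:

$$
\begin{aligned}
\mathit{Leaf}(x)&\to \mathit{Hi}(x,\max(1)).\\
\mathit{Split}(x,y,z),\mathit{Hi}(y,\max(m)),\mathit{Hi}(z,\max(n))&\to \mathit{Hi}(x,\max(m+n)).\\
\mathit{Leaf}(x)&\to \mathit{Lo}(x,\min(1)).\\
\mathit{Split}(x,y,z),\mathit{Lo}(y,\min(m)),\mathit{Lo}(z,\min(n))&\to \mathit{Lo}(x,\min(m+n)).\\
\mathit{Cmp}(x,y),\mathit{Hi}(x,\max(m)),\mathit{Lo}(y,\min(n)),n\le m&\to \mathit{Goal}.
\end{aligned}
$$

Call a Datalog program *sound* if every database that it accepts satisfies $Q$. Soundness concerns all databases, including those that are not forests. For disjoint ordered full binary trees $S^+$ and $S^-$, let $D(S^+,S^-)$ consist of their $\mathit{Split}$ and $\mathit{Leaf}$ facts and the fact $\mathit{Cmp}(o^+,o^-)$ on their roots. We write $|S|$ for the size of $S$.

**Theorem 1.** *For every sound Datalog program $\Pi$ there is a constant $c$ such that, for arbitrarily large $n$, the program does not accept some database $D(S^+,S^-)$ with*

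$$|S^-|=n\qquad\text{and}\qquad |S^+|\ge n^{1+1/(\ln\ln n)^c}.$$

**Corollary 1.** *The query $Q$ is not definable in Datalog, in Warded Datalog±, or in Datalog with inequalities and negated input atoms. Hence Warded Bound Datalog$_\mathbb{Z}$ is strictly more expressive than Warded Datalog± on unordered, number-free databases.*

The exponent in Theorem 1 cannot be replaced by a constant greater than 1 that is independent of the program.

**Theorem 2.** *For every $\varepsilon>0$ there is a sound Datalog program that accepts every database containing a fact $\mathit{Cmp}(x,y)$, a tree of size $m$ for $x$, and a tree of size $n$ for $y$, with $m\ge n^{1+\varepsilon}$.*

## 5 A Lower Bound Technique for Datalog

Fix a sound program $\Pi$. Choose $k\ge3$ such that each rule has at most $k-2$ variables. We construct two trees and show that a derivation of $\mathit{Goal}$ on them would have an infinite branch.

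### 5.1 Running the Program on Numbers

Let $\mathfrak A$ be the structure on $\{+,-\}\times\mathbb R$ in which

- $\mathit{Split}$ holds on three elements with equal signs if their values satisfy $x\ge y+z$;
- $\mathit{Leaf}$ holds on $(+,x)$ if $x\ge1$, and on $(-,x)$ if $x\ge-1$;
- $\mathit{Cmp}$ holds on $(+,x),(-,y)$ if $x+y<0$.

A tree of size $m$ for $(+,x)$ forces $x\ge m$, and a tree of size $n$ for $(-,y)$ forces $y\ge-n$. Thus no finite substructure satisfies $Q$. By soundness, $\Pi$ does not derive $\mathit{Goal}$ on $\mathfrak A$.

Now consider any database $D(S^+,S^-)$. In a formula about a node, $\pm$ is the sign of its tree. A *pebble set* $U$ consists of at most $k$ nodes and contains both roots. The *holes* of $u\in U$ are its proper descendants in $U$ with no other element of $U$ in between. For $b\colon U\to\mathbb R$, put

$$\partial_U b(u)=b(u)-\sum_{v\text{ a hole of }u}b(v).$$

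We recover $b(u)$ by summing $\partial_Ub$ over the pebbles in the subtree of $u$. We also regard $b$ as the map $u\mapsto(\pm,b(u))$ into $\mathfrak A$.

**Definition 2.** The pebble set $U$ of a fact $F=P(\mathbf u)$ consists of $\mathbf u$ and the two roots. The set $N_F\subseteq\mathbb R^U$ contains a vector $x$ if there is a map $b\colon U\to\mathbb R$ such that

$$\partial_Ub\ge x,\qquad b(o^+)+b(o^-)<0,\qquad \Pi\text{ does not derive }P(b(\mathbf u))\text{ on }\mathfrak A.$$

Inequalities between vectors are coordinatewise. Each $N_F$ is downward closed. It depends only on $P$ and on the equalities and ancestor relations among $\mathbf u,o^+,o^-$. These sets therefore belong to a finite family $\mathcal N$ that is *independent of the trees*.

### 5.2 The Hard Databases

Let $h$ be sufficiently large. Implicit constants, and the exponents of polylogarithmic bounds in $h$, depend only on $\Pi$. Set

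$$H=\lceil6k\ln h\rceil,\qquad \eta=h^{-4k},\qquad \tau=\lceil201k\log_2h\rceil,\qquad T=13k\tau,$$

$$L_0=k,\qquad L_r=9(k+1)TL_{r-1},\qquad \sigma_0=1,\qquad\sigma_r=\sigma_{r-1}^k/M\qquad(1\le r\le k).$$

Here $M$ is a polylogarithmic integer, fixed in Appendix A independently of the $\sigma_r$. Thus all $L_r$ and $1/\sigma_r$ are polylogarithmic integers. Put

$$G=\sigma_k\bigl(\lfloor h/(9L_k)\rfloor-1\bigr),\qquad \kappa=(G-4)/(h+1)\in[0,1].$$

Choose $\omega_0,\dots,\omega_{h+1}$ uniformly among the multiples of $\sigma_k$ in $[0,1)$. Choose $\lambda$ uniformly among the multiples of $2\eta$ in $[0,1)$. All choices are independent. Define

$$s_t^\pm=\exp\bigl((h+1-t)H\pm(\omega_t-3-\kappa t)\bigr),\qquad n_t^\pm=\lfloor s_t^\pm/s_{t+1}^\pm\rfloor .$$

Then $e^{H-3}\le n_t^\pm\le e^{H+2}$ for $0\le t\le h$.

The *gadget* with $n$ leaves is the binary tree obtained by repeatedly splitting $n$ into $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. The tree $S^\pm$ consists of layers $0,\dots,h$. Layer $0$ is a gadget with $n_0^\pm$ leaves. For $t\ge1$, every leaf of layer $t-1$ is the root of a separate gadget with $n_t^\pm$ leaves.

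The *level* $t_u$ of a node is the layer in which it is an inner node. The leaves of $S^\pm$ have level $h$. The *mass* $a(u)$ is $s_0^\pm$ times the fraction of the leaves of $S^\pm$ that lie in the subtree of $u$. We write $a_U=\partial_Ua$, which is nonnegative.

For a real function $\psi$ on levels, define the vector

$$x_U(\psi)(u)=\pm\,a_U(u)\exp\bigl(\pm(\psi(t_u)+\lambda)\bigr).$$

We call $\psi(t_u)$ the *credit* of $u$. For both signs, the coordinate is nondecreasing in the credit. A fact $F$ with pebble set $U$ is *$\psi$-good* if $x_U(\psi)\in N_F$. Goodness depends only on the credits at the pebbles, and lowering credits preserves it.

Credit $0$ at the roots makes $\mathit{Goal}$ good, while credit $G$ at a leaf makes its value satisfy $\mathit{Leaf}$ in $\mathfrak A$. Our task is to get from one to the other without the program noticing. Let $\Gamma$ be the set of multiples of $\sigma_k$ in $[0,h]$.

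**Lemma 1.** *There is a choice of $\omega$ and $\lambda$ with the following properties.*

*(a) For every fact $F$ with pebble set $U$ and every $\Gamma$-valued $\psi$, if $x_U(\psi-\eta)\in N_F$, then $x_U(\psi+\eta)\in N_F$.*

*(b) For $1\le r\le k$, no frame has $\tau$ pairwise independent blocked $r$-patterns.*

The notions in (b) are defined in Appendix A. Informally, if pebbles have few possible values, then the program cannot notice an increase of credit by $\sigma_r$ at many unrelated levels. Fix a choice as in Lemma 1.

### 5.3 Descending a Derivation

A *profile* is a map $\psi\colon\{0,\dots,h\}\to\Gamma$ with $\psi(0)=0$ and $|\psi(t+1)-\psi(t)|\le1$. It has a *jump* at $t+\frac12$ if these two values differ. Its *erosion* by $\ell$ is

$$\psi^{[\ell]}(t)=\min\{\psi(t'):|t-t'|\le\ell\}.$$

If the jumps are more than $2\ell$ from each other and from the ends, erosion moves each jump by $\ell$ towards its higher side.

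**Lemma 2.** *Let $\psi$ be a profile with $\psi^{[k]}(h)\ge G$. In a derivation on $D(S^+,S^-)$, every $\psi$-good fact has a $\psi^{[k]}$-good child.*

Used alone, this lemma would eventually erode the whole profile. The next lemma keeps the total erosion bounded.

A *zone* is an interval of at most $L_k$ levels. A fact *occupies* a zone if one of its pebbles has its level there. A profile $\varphi$ is *$r$-admissible* for a family of zones if

- $\varphi(h)=G$;
- its jumps have height at most $\sigma_r$;
- its jumps are more than $8L_r$ from each other, from the zones, and from $0$ and $h$.

**Lemma 3.** *Let $0\le r\le k$, and let $\varphi$ be $r$-admissible for $k-r$ pairwise disjoint zones. In a derivation on $D(S^+,S^-)$, every $\varphi$-good fact that occupies all the zones has a proper descendant that is $\varphi^{[L_r]}$-good and does not occupy all the zones.*

The idea is to push eroded jumps back using Lemma 1(b). The program could prevent this by placing spare pebbles at carefully chosen distant levels. It must do so, however, while holding a pebble near the jump. By induction on the number of free pebbles, we can give the distant pebbles extra credit. This lets us round their values to a small set, so that Lemma 1(b) applies.

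For $r=k$ there are no zones, so the conclusion of Lemma 3 is impossible. No derived fact is then $\varphi$-good, which yields Theorem 1.

## 6 Conclusion and Future Work

On unordered, number-free databases, the two ingredients of Warded Bound Datalog$_\mathbb{Z}$ behave differently. Warded existential rules can be rewritten into Datalog, but type-consistent arithmetic cannot. For the tree-size query, sound Datalog programs handle any fixed polynomial gap, and each of them fails on gaps of $n^{1/(\ln\ln n)^c}$ for some $c$.

We have not determined the exact threshold between these two bounds. It also remains open whether arithmetic can be eliminated from programs with linear recursion, as it can in Example 1.

## Appendix A. Additional Definitions

**Labels and ideal masses.** Let $u$ have level $t$ and depth $q$ within its gadget, so $q\le2H$. The number of gadget leaves in its subtree is $\lfloor n_t^\pm/2^q\rfloor$ or $\lceil n_t^\pm/2^q\rceil$. The *label* of $u$ records its sign, $t$, $q$ and the direction of rounding. Its *ideal mass* $\hat a(u)$ is this number of leaves times $s_{t+1}^\pm$. For a fixed label, this is a function of $\omega_t$ and $\omega_{t+1}$ only.

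**Lemma 4.** *For all $\omega$, all pebble sets $U$ and all $u\in U$:*

1. *$\hat a(u)\le a(u)\le(1+O(he^{-H}))\,\hat a(u)$.*
2. *If $v$ is a descendant of $u$ and $d=t_v-t_u\ge2$, then $a(v)\le e^{-(H-3)(d-1)}a(u)$.*
3. *Either $a_U(u)=0$ or $a_U(u)\ge3^{-k}a(u)$.*
4. *If $a_U(u)>0$, then $\hat a(u)-\sum_v\hat a(v)$ lies between $e^{-\eta}a_U(u)$ and $e^{\eta}a_U(u)$. Here $v$ ranges over the holes of $u$ of level at most $t_u+1$.*

*Proof.* The ratio $a(u)/\hat a(u)$ is the product of $s_t^\pm/(n_t^\pm s_{t+1}^\pm)$ over $t\le t_u$. Each factor lies in $[1,1+e^{3-H}]$, which gives (1). In (2), there are $d-1$ complete layers between $u$ and $v$.

For (3), each child carries at least a third of the mass of its parent. We show by induction that removing $j$ disjoint proper subtrees leaves either no mass or a fraction of at least $3^{-j}$. This is clear if $j=0$ or the subtree of some child is untouched. Otherwise both child subtrees contain a removed subtree. If any mass remains, apply the induction hypothesis to a child that retains some.

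For (4), items (1) and (2) bound the error by $O(he^{-H})a(u)$. By (3), this is $o(\eta)a_U(u)$. ∎

**Terms.** A *term* of level $t$ and credit $g$ is a function of $\omega$ and $\lambda$ of the form

$$\pm\max(0,\hat a_0-\hat a_1-\dots-\hat a_p)\,e^{\pm(g+\lambda)},\qquad 0\le p<k.$$

Here $\hat a_0$ is the ideal mass of a label of level $t$, the other labels have level $t$ or $t+1$, and all have sign $\pm$. The *support* of the term is $\{t,t+1,t+2\}\cap[0,h+1]$. The term depends on no $\omega_i$ outside its support.

The numbers $n_i^\pm$ depend only on differences of the $\omega_i$. Hence **adding $y$ to every $\omega_i$ in the support has the same effect as adding $y$ to the credit.**

**Frames.** A *frame* is a pair $(Y,A)$. The set $Y$ is a union of at most $2k+1$ intervals, each of at most $201L_k$ levels. The set $A\subseteq\Gamma$ has at most $30(2k+1)$ elements.

Let $\Xi_r$ be the union, over the powers of two $1\le\Delta\le h$, of the multiples of $\sigma_{r-1}\Delta/(40L_r)$ in $[-4H\Delta,4H\Delta]$. The *$r$-constants* of the frame are $0$ and the numbers

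$$\pm\exp\bigl((h+1-t)H\pm(g-\kappa t)+\xi\bigr),\qquad t\in Y,\ g\in A,\ \xi\in\Xi_r .$$

**Patterns.** An *$r$-pattern* of a frame specifies

- a set $N\in\mathcal N$;
- for each coordinate of $N$, an $r$-constant or a term with level in $Y$ and credit in $A$;
- a subset of the term coordinates, which are called *marked*.

The pattern is *blocked* if its vector lies in $N$, but no longer does when the credits of the marked terms are increased by $\sigma_r$.

Its *support* is the union of the supports of its terms. Its *core* is the union of the supports of those terms that are marked, or connected to a marked term by a chain of terms with overlapping supports. Both sets have at most $3k$ elements. Every index in the core is within $2k$ of the level of a marked term. Two patterns are *independent* if the core of each is disjoint from the support of the other.

A frame has polylogarithmically many terms, and $|\Xi_r|=O(HL_r\log h/\sigma_{r-1})$. Hence it has at most $B\sigma_{r-1}^{-k}$ $r$-patterns, for a polylogarithmic integer $B$ that does not depend on the $\sigma_i$. We set $M=6kB$.

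## Appendix B. Proofs for Section 4

### Proof of Theorem 1

By Lemma 4(1), $|S^\pm|$ lies between one half of, and the full value of,

$$s_0^\pm/s_{h+1}^\pm=\exp\bigl((h+1)H\pm(\omega_0-\omega_{h+1}+G-4)\bigr).$$

Thus $|S^+|/|S^-|\ge e^{2G-11}$. For $n=|S^-|$ we have $h\le\ln n=O(h\ln h)$. Moreover, $G\ge h/(\ln h)^{c_0}$ for a constant $c_0$. The required size gap therefore holds with $c=c_0+2$ for all large $h$.

Let $\varphi$ be the profile that rises by $\sigma_k$ at each point $9L_ki+\frac12$ with $1\le i<\lfloor h/(9L_k)\rfloor$. It is $k$-admissible for the empty family of zones. Since $\omega_0-3+\lambda<0$, we have

$$s_0^+e^{\lambda}-s_0^-e^{-\lambda}<0 .$$

As $\Pi$ does not derive $\mathit{Goal}$ on $\mathfrak A$, the fact $\mathit{Goal}$ is $\varphi$-good. If it had a derivation on $D(S^+,S^-)$, Lemma 3 with $r=k$ would give a descendant that fails to occupy one of the zones. There are no zones, so no derivation exists. ∎

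### Proof of Corollary 1

A Datalog program defining $Q$ would be sound and would accept the databases of Theorem 1. So $Q$ is not definable in Datalog. Homomorphisms preserve trees and their sizes, so $Q$ is homomorphism-closed. The two theorems quoted in Section 3 give the other inexpressibility claims. Finally, Warded Bound Datalog$_\mathbb{Z}$ contains Warded Datalog± and defines $Q$. ∎

### Proof of Theorem 2

**Pieces.** A *piece* is an element $x$ or a pair $(x,x')$. A *witness* for $x$ is a tree for $x$. A witness for $(x,x')$ is defined likewise, except that one distinguished leaf is labelled $x'$, needs no $\mathit{Leaf}$ fact, and is not counted in the size.

Given $\mathit{Split}(z,z_1,z_2)$, the piece $x$ *decomposes* into $(x,z),z_1,z_2$. The piece $(x,x')$ decomposes into $(x,z),(z_1,x'),z_2$, and also into $(x,z),z_1,(z_2,x')$. Witnesses for the parts combine into a witness for the whole, and their sizes add.

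A witness of size $s\le1$ has *rank* $0$. For $s\ge2$, its rank is $2\lceil\log_2s\rceil$ if it witnesses a pair, and one less otherwise. Every witness of size $s\ge2$ decomposes into witnesses of smaller rank:

- For an element, split at the lowest node whose subtree has more than $s/2$ leaves. All parts have size at most $s/2$.
- For a pair, follow the path to the distinguished leaf, and split where the total size of the side subtrees first exceeds $s/2$. Both pair witnesses have size at most $s/2$, and the third part witnesses an element.

**The program.** Fix $\theta>1$ and an integer $J$ such that $\Theta=\theta^J\ge3\theta/(\theta-1)$. Let $W=\{0\}\cup\{\theta^j:|j|\le J\}$. For $\alpha\in W$, a fact $C_\alpha(p,q)$ will imply that the pieces $p,q$ have witnesses of sizes $m,n$ with $m\ge\alpha n$. The rules are as follows.

1. Derive $C_\alpha(p,q)$ if there are witnesses of sizes $m,n$ such that $\alpha=0$, or $n=0$, or $\alpha\le1=n\le m$. Datalog can check this by classifying sizes as $0$, $1$ or at least $2$.
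2. If $p$ decomposes into $p_1,p_2,p_3$ and $\alpha\le\sum_i\alpha_i$, derive $C_\alpha(p,q)$ from the three facts $C_{\alpha_i}(p_i,q)$.
3. If $q$ decomposes into $q_1,q_2,q_3$, all coefficients are positive and $1/\alpha\ge\sum_i1/\alpha_i$, derive $C_\alpha(p,q)$ from the three facts $C_{\alpha_i}(p,q_i)$.
4. $\mathit{Cmp}(x,y),C_1(x,y)\to\mathit{Goal}$.

The program is sound. For rule 2, take the smallest of the three witnesses for $q$. For rule 3, take the largest of the three witnesses for $p$.

**Acceptance.** Suppose witnesses for $p,q$ have sizes $m,n$ and total rank $\rho$, and $m\ge\alpha n\theta^{2\rho}$. We show by induction on $\rho$ that $C_\alpha(p,q)$ is derived. Assume that rule 1 does not apply, so $m,n\ge1$ and $\alpha>0$. Put $\vartheta=\theta^{2\rho-2}$.

If $\alpha>1$, then $m\ge2$. Decompose the first witness into parts of smaller rank, with sizes $m_i$. Let $\alpha_i$ be the largest element of $W$ not exceeding $m_i/(n\vartheta)$. Either some $\alpha_i$ equals $\Theta$, or $\sum_i\alpha_i\ge\alpha\theta-3/\Theta\ge\alpha$. In both cases rule 2 applies by induction.

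If $\alpha\le1$, then $n\ge2$. Decompose the second witness into parts of smaller rank, with sizes $n_i$. Let $\alpha_i$ be the largest element of $W$ with $\alpha_in_i\vartheta\le m$. Then $\alpha_i\ge\alpha>0$ and

$$\sum_i\frac1{\alpha_i}\le\frac1{\alpha\theta}+\frac3\Theta\le\frac1\alpha .$$

So rule 3 applies by induction.

For $m,n\ge1$ we have $\rho\le4\log_2(mn)$, so $\theta^{2\rho}\le(mn)^\beta$ with $\beta=8\log_2\theta$. Choose $\theta$ such that $\beta<1$ and $(1+\beta)/(1-\beta)\le1+\varepsilon$. Then $m\ge n^{1+\varepsilon}$ implies $m\ge n\theta^{2\rho}$, and $\mathit{Goal}$ is derived. ∎

## Appendix C. Proofs for Section 5

### Proof of Lemma 1

**(a)** Fix $\omega$. As a function of $\lambda$, the vector $x_U(\psi)$ is determined by the ancestor relation on $U$ and by the labels and credits of its nodes. There are $O(hH)$ labels and $O(h/\sigma_k)$ credits. So at most $h^{3k}$ pairs of such a function and a set in $\mathcal N$ occur.

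For each pair, membership changes at most once as $\lambda$ increases. The possible values of $\lambda$ are $2\eta$ apart, so at most one of them violates (a) for this pair. Hence (a) fails with probability at most $2\eta h^{3k}=o(1)$.

**(b)** Fix an $r$-pattern with a marked term, since other patterns are never blocked. Fix $\lambda$ and all $\omega_i$ outside its core.

Adding $y\ge\sigma_r$ to all core coordinates raises the credits of the marked terms by at least $\sigma_r$, and lowers no coordinate of the vector. If the pattern was blocked before, its new vector lies outside the downward closed set $N$, so it is no longer blocked. Each grid line in the direction $(1,\dots,1)$ therefore contains at most $\sigma_r/\sigma_k$ blocked points.

If the core has $d$ elements, there are at most $d\sigma_k^{-(d-1)}$ such lines, because each starts at a point with a zero coordinate. The grid has $\sigma_k^{-d}$ points. The conditional probability of being blocked is thus at most $d\sigma_r\le3k\sigma_r$.

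Now take $\tau$ pairwise independent patterns, and condition on $\lambda$ and on all coordinates outside their cores. Whether a pattern is blocked then depends only on its own core, and the cores are disjoint. All are therefore blocked with probability at most $(3k\sigma_r)^\tau$. For a given frame and $r$, the union bound gives a failure probability of at most

$$\bigl(B\sigma_{r-1}^{-k}\cdot3k\sigma_r\bigr)^\tau=2^{-\tau}\le h^{-201k}.$$

Since $|\Gamma|<h^2$ for large $h$, there are at most $h^{63(2k+1)}\le h^{200k}$ frames. So (b) also fails with probability $o(1)$. ∎

### Proof of Lemma 2

Let $F$ be $\psi$-good. Let $V$ consist of the two roots and the nodes used in the rule application that derives $F$. Divide the levels of $V$ into maximal runs of consecutive integers. On each run, let $\gamma$ be the minimum of $\psi$ over that run. A run has at most $k$ levels, so $\psi^{[k]}\le\gamma\le\psi$ on the levels of $V$.

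Put $y=x_V(\gamma)$. For a pebble set $U\subseteq V$ and $u\in U$, let $y^U(u)$ be the sum of $y(v)$ over those $v\in V$ whose nearest ancestor in $U$ is $u$. Here a node counts as its own ancestor. The corresponding sum of the $a_V(v)$ is $a_U(u)$.

If $t_v$ is in the run of $t_u$, then $v$ and $u$ have the same credit. Otherwise $d=t_v-t_u\ge2$, and their credits differ by at most $d+2k$. By Lemma 4(2), giving $v$ the credit of $u$ changes its summand by at most

$$e^{-(H-3)(d-1)+d+2k}\,a(u)\,e^{\pm(\gamma(t_u)+\lambda)}=O(e^{-H})\,a(u)\,e^{\pm(\gamma(t_u)+\lambda)}.$$

If $a_U(u)=0$, all summands vanish. Otherwise Lemma 4(3) makes the relative error $o(\eta)$. Hence, for every pebble set $U\subseteq V$,

$$x_U(\psi^{[k]}-\eta)\le y^U\le x_U(\psi+\eta).\tag{1}$$

Now let $U$ be the pebble set of $F$. By Lemma 1(a) and (1), $y^U\in N_F$. Let $b$ witness this. Obtain $y'\ge y$ by adding $\partial_Ub(u)-y^U(u)$ to $y(u)$ for each $u\in U$. The map $b'\colon V\to\mathbb R$ with $\partial_Vb'=y'$ extends $b$.

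Under $b'$, every input atom of the rule application holds in $\mathfrak A$:

- The only $\mathit{Cmp}$ fact concerns the roots, where $b'=b$.
- For $\mathit{Split}(u,v,w)$ we have $a_V(u)=0$, so $b'(u)-b'(v)-b'(w)=y'(u)\ge0$.
- A leaf has credit at least $G$. In $S^+$, its value is at least $s_{h+1}^+e^G\ge1$. In $S^-$, its value is at least $-2s_{h+1}^-e^{-G}\ge-1$.

The image of the head is not derived on $\mathfrak A$. Hence the image of some child $F'$ is not derived either. For its pebble set $U'$ we have $\partial_{U'}b'\ge y^{U'}$, so $y^{U'}\in N_{F'}$. By (1) and Lemma 1(a), $F'$ is $\psi^{[k]}$-good. ∎

### Proof of Lemma 3

We use induction on $r$.

For $r=0$ there are $k$ disjoint zones. A fact occupying all of them has no pebble outside them, and $\varphi^{[k]}=\varphi$ on the zones. So the child supplied by Lemma 2 either is the required descendant or satisfies the hypothesis again. Since the derivation is finite, the first case eventually occurs.

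Let $r\ge1$, and write

$$L=L_r,\qquad \ell=L_{r-1},\qquad w=9\ell,\qquad\text{so that }L=(k+1)Tw.$$

For a jump $j$ of $\varphi$, let $J_j(z)$ be the $z$ levels next to it on its higher side. Given integers $0\le f_j\le L$, let $\varphi_f$ be the profile obtained by lowering each $J_j(f_j)$ to the value on the lower side of $j$. We write $f+z$ for adding $z$ to all entries of $f$. Note that $\varphi_f\ge\varphi^{[L]}$.

We descend the derivation, keeping the current fact $\varphi_f$-good. Initially $f=0$. As soon as we reach a fact that does not occupy all the given zones, we are done. It suffices to show that the descent can otherwise always continue, since the derivation is finite.

**Rounds.** At the start of a round, reset $f_j$ to $0$ whenever $J_j(f_j)$ is unoccupied. This changes no credit at a pebble. At most $k$ entries remain positive.

If none does, apply Lemma 2 once and replace $f$ by $f+Tw$. Otherwise choose $j$ with $f_j$ maximal and *serve* it by the following claim.

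**Claim.** *Suppose all entries of $f$ are at most $kTw$. Then we can descend either to a fact required by the lemma, or to a proper descendant that occupies all the given zones and is $\varphi_{f'}$-good. Here $f'_j=0$, and $f'$ agrees with $f+Tw$ elsewhere.*

The hypothesis of the claim holds at the start of every round. Indeed, an entry that has just become positive equals $Tw$, and after the resets at most $k-1$ other entries are as large. In each round in which it is neither reset nor served, one of these rivals is served. No new rival arises, because no entry grows faster than it does. So it stays positive at the start of at most $k$ consecutive rounds. It remains to prove the claim.

**Extra credit at distant levels.** Let $K$ consist of $h$, the levels of the current pebbles, and all levels in the given zones. It contains $0$. Let $d(t)$ be the distance from $t$ to $K$. We keep $K$ fixed throughout the round.

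Choose a maximal set of half-integers in $[0,h]$, called *cuts*, that are more than $3L$ from each other and from the jumps of $\varphi$. These jumps are more than $8L$ apart, so every interval of length $9L$ contains a half-integer more than $3L$ from all of them. By maximality, every subinterval of $[0,h]$ of length $15L$ contains a cut.

Let $\nu(t)$ be the least number of cuts between $t$ and a point of $K$, and define

$$\zeta(t)=\sigma_{r-1}\max(0,\nu(t)-1).$$

This function vanishes on $K$. Its jumps are cuts and have height $\sigma_{r-1}$. Each of them is separated from every point of $K$ by another cut, so it is more than $3L$ from $K$.

From $\nu(t)\ge\lfloor d(t)/(15L)\rfloor$ we get $\zeta(t)\ge\sigma_{r-1}d(t)/(30L)$ whenever $d(t)\ge60L$. Therefore

$$\zeta^{[L]}(t)\ge\frac{\sigma_{r-1}\,d(t)}{40L}\qquad\text{whenever }d(t)\ge100L.\tag{2}$$

**Phases.** The round has at most $T$ phases. Put $Z_i=J_j(f_j+(i-1)w)$. At the start of phase $i$, the current fact will occupy $Z_i$ and all the given zones, and will be good for

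$$\varphi_{f+(i-1)w}+\zeta^{[(i-1)\ell]}.$$

This holds for $i=1$, because $\zeta$ vanishes at the current pebbles.

In phase $i$, lower this profile to

$$\varphi_{f+(i-1)w+8\ell}+\zeta^{[(i-1)\ell]}.$$

The result is $(r-1)$-admissible for the given zones together with $Z_i$. To see this, note that its value at $h$ is $G$ and that every jump of either summand has moved by at most $L$. So all required distances exceed $L\ge8\ell$, except possibly the distance from the moved jump $j$ to $Z_i$, which is $8\ell+\frac12$. In particular no two jumps coincide, so their heights are at most $\sigma_{r-1}$. Also, $Z_i$ has at most $L$ levels and is disjoint from the given zones.

Apply the induction hypothesis. The erosion of a sum is at least the sum of the erosions, so we obtain a proper descendant $F_i$ that is good for

$$\psi_i=\chi_i+\zeta^{[i\ell]},\qquad\text{where }\chi_i=\varphi_{f+iw}.$$

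If $F_i$ misses one of the given zones, it is the fact required by the lemma. Otherwise it misses $Z_i$.

Let $\chi_i'$ be $\chi_i$ with the jump $j$ moved back to its original position. If $F_i$ is $\chi_i'$-good, the claim follows, because $\chi_i'\ge\varphi_{f'}$. Otherwise we say that phase $i$ *fails*. The profiles $\chi_i$ and $\chi'_i$ differ only on $Z_{i+1}$, so $F_i$ then occupies $I_i=Z_{i+1}\setminus Z_i$. We start the next phase from $F_i$.

**Each failure gives a blocked pattern.** Let $Y=\{t:d(t)<100L\}$, and let $A$ be the set of values that $\varphi$ takes within distance $L$ of $Y$.

The pair $(Y,A)$ is a frame. Indeed, $K$ is a union of at most $2k+1$ intervals on which $\varphi$ is constant, each of at most $L_k$ levels. On either side of such an interval, at most $13$ jumps lie within distance $101L$. All values of $\varphi$ and $\chi_i$ on $Y$ belong to $A$. Moreover $I_i\subseteq Y$, because $J_j(L)$ contains a point of $K$.

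Suppose phase $i$ fails, and let $U$ be the pebble set of $F_i$. We define an $r$-pattern with the set $N_{F_i}$ by choosing a coordinate for each $u\in U$.

- If $a_U(u)=0$, use the constant $0$.
- If $a_U(u)>0$ and $t_u\in Y$, use the term given by Lemma 4(4), with credit $\chi_i(t_u)$. Mark it if $t_u\in I_i$.
- Otherwise, use an $r$-constant between $x_U(\chi_i)(u)$ and $x_U(\psi_i)(u)$.

We check that the last constant exists. Let $d=d(t_u)\ge100L$, and let $t\in K$ be nearest to $t_u$. For every credit $g$ between $\chi_i(t_u)$ and $\psi_i(t_u)$, we have $|g-\varphi(t)|\le2d+1$. By the definition of mass and Lemma 4, the logarithm of the absolute value of the coordinate with credit $g$ is within $2H$ of

$$(h+1-t_u)H\pm(g-\kappa t_u).$$

It is therefore within $2H+dH+3d+1\le2Hd$ of

$$(h+1-t)H\pm(\varphi(t)-\kappa t).$$

By (2), as $g$ varies, this logarithm covers an interval of length at least $\sigma_{r-1}d/(40L)$. The power of two $\Delta$ with $\Delta\le d<2\Delta$ then supplies a suitable $\xi\in\Xi_r$.

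Let $z$ be the vector of the pattern, and let $z^+$ be the vector with the marked credits increased by $\sigma_r$. The jump $j$ has height at most $\sigma_r$, and $F_i$ has no pebble in $Z_i$. Thus Lemma 4(4) gives

$$z\le x_U(\psi_i+\eta)\qquad\text{and}\qquad z^+\ge x_U(\chi_i'-\eta).$$

By Lemma 1(a), the first inequality implies $z\in N_{F_i}$. If also $z^+\in N_{F_i}$, the second inequality and Lemma 1(a) would make $F_i$ $\chi_i'$-good. The phase failed, so the pattern is blocked.

**Not all phases fail.** Suppose all $T$ phases fail. We obtain $T$ blocked patterns of the same frame. The core of the $i$-th is nonempty and lies within $2k$ of $I_i$. The $I_i$ are consecutive intervals of $w\ge9k$ levels, so each index belongs to at most two cores.

A support has at most $3k$ indices, so it meets at most $6k$ cores. The graph that joins two phases when their patterns are not independent therefore has average degree at most $12k$. By Turán's theorem, it has an independent set of size at least $T/(12k+1)\ge\tau$. This contradicts Lemma 1(b), and proves the claim and the lemma. ∎
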